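\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\obs}{{\lnot m}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\spsm}{\texttt{SPSM}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Consistency for Sharing Pattern Submodels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When covariates are missing in a few recurring patterns, each pattern can be given a linear model made of shared coefficients and a penalized correction. The main theorem of Stempfle, Panahi and Johansson states that both parts are recovered in large samples if, for each covariate, most patterns need no correction. We give a short proof which i) perturbs a finite-sample minimizer in two directions, ii) needs no limiting optimization problem, and iii) uses no limit theorem other than the law of large numbers. The printed statement requires two repairs, both implicit in its original proof: the majority must be counted with the weights of the penalty, and the target coefficients must be optimal within each pattern. We give counterexamples showing that neither repair can be omitted. Finally, we show that our hypotheses are necessary, so the proof covers every case in which the printed conclusion is true.
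\end{abstract}

\section{Introduction}\label{sec:intro}
A predictor used on incomplete records must work with whichever covariates were measured, and its best coefficients depend on which these are. \emph{Pattern submodels} address this by running one regression per missingness pattern~\citep{fletcher}. The \emph{sharing pattern submodel} (\spsm{}) of \citet{spsm} couples the regressions. It writes each coefficient vector as a main model plus a specialization, and penalizes the specializations in $\ell_1$.

The loss depends only on the sum of these two parts. The split between them is decided by the penalty, which vanishes as the sample grows. Theorem~1 of \citet{spsm} asserts that the split is nonetheless recovered under a majority condition. Its proof replaces the estimator by a constrained $\ell_1$ problem at $n=\infty$, without proving that the replacement is valid, and then solves that problem.

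We show that the limiting problem can be avoided. Moving a single specialization shows that the fitted sums converge. Moving the main model against all specializations shows that its error is no larger than the error of the sums. The second move rests on the observation of \citet{ollier14,ollier17} that a shared coefficient under an $\ell_1$ penalty is a weighted median.

Sections~\ref{sec:prob} and~\ref{sec:spsm} define the problem and the estimator. Section~\ref{sec:analysis} states the theorem and its converse, and explains why the original statement is false if read literally. Full proofs are in the appendix. The proof of the theorem, in Appendix~\ref{app:main}, uses no other result of this paper or of \citet{spsm}.

\section{Prediction under Pattern Missingness}\label{sec:prob}
Let $X\in\R^d$ be covariates, $Y\in\R$ an outcome and $M\in\{0,1\}^d$ a mask, with $M_j=1$ when $X_j$ is missing. Throughout, $X$ has a density and $X,Y$ have finite second moments. The mask may depend on them in any way. Let $\cM$ be the set of patterns with $p_m=\Pr(M=m)>0$. We assume that each set $\cM_j=\{m\in\cM:m_j=0\}$ is nonempty, so that every covariate is sometimes observed.

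For $v\in\R^d$, the subvectors of observed and missing coordinates under $m$ are $v_\obs$ and $v_m$. Objects belonging to a pattern carry a superscript $m$, and their coordinates keep the indices of the covariates. The data are $n$ independent copies of $(X_{\lnot M},M,Y)$, of which $n_m$ have pattern $m$.

\subsection{Optimal Pattern Submodels}
Put $Z^m=(1,X_\obs)$ and $\Gamma^m=\E[\ind_{M=m}Z^m(Z^m)^\top]$. This matrix is positive definite, because $p_m>0$ and a nonzero affine function of $X$ vanishes with probability zero. The best affine predictor of $Y$ in pattern $m$, for squared loss, therefore has a unique intercept and slope $b^m=(C^m,\beta^m)$. They are given by the normal equations
\begin{equation}\label{eq:normal}
\Gamma^m b^m=\E[\ind_{M=m}Z^mY].
\end{equation}
If the Bayes predictor $\E[Y\mid X_\obs,M=m]$ is affine, its slope is $\beta^m$.

\section{The Sharing Estimator}\label{sec:spsm}
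\paragraph{Objective}
The theorem concerns \spsm{} with an unpenalized main model ($\gamma=0$ in the original notation). The estimator minimizes, over $\theta'$, $\{\Delta'^m\}$ and $\{c^m\}$,
\begin{equation}\label{eq:spsm}
\frac1n\sum_{m\in\cM}\ \sum_{i:\,m^{(i)}=m}
\Big(c^m+(\theta'_\obs+\Delta'^m)^\top x^{(i)}_\obs-y^{(i)}\Big)^2
+\frac1n\sum_{m\in\cM}w_{m,n}\|\Delta'^m\|_1 .
\end{equation}
The unpenalized intercepts $c^m$ are part of the original method, although its displayed objective suppresses them.\footnote{For a model without intercepts, delete the $1$ from $Z^m$. Theorem~\ref{thm:main}, Proposition~\ref{prop:converse} and their proofs are otherwise unchanged.}

\paragraph{Weights}
We allow any weights with $w_{m,n}\to w_m\in(0,\infty)$ almost surely, and call the constant $w_m$ the \emph{weight} of pattern $m$. For fixed $\lambda>0$, two choices occur in \citet{spsm}.
\begin{itemize}
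\item \emph{Printed weights.} Their objective multiplies $\|\Delta'^m\|_1$ by $\lambda/n_m$. Thus $w_{m,n}=\lambda n/n_m$ and $w_m=\lambda/p_m$.
\item \emph{Uniform weights.} Their proof works with the plain sum $\sum_m\|\Delta'^m\|_1$, which corresponds to $w_{m,n}=w_m=\lambda$.
\end{itemize}

\paragraph{What is a Large-Sample Solution?}
We say that \spsm{} \emph{recovers} $(\theta,\Delta)$, where $\Delta=\{\Delta^m\}$, if almost surely \eqref{eq:spsm} has a minimizer for all large $n$ and every sequence of minimizers satisfies $(\hat\theta,\hat\Delta)\to(\theta,\Delta)$. This makes precise the claim that $(\theta,\Delta)$ is the unique solution as $n\to\infty$.

\section{Recovery of Sharing Models}\label{sec:analysis}
We first recall the setting of the original theorem. We then give two conditions that together are sufficient and necessary for recovery.

\subsection{Consistency in Linear-Gaussian Models and Beyond}
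\begin{condition}[Linear-Gaussian model]\label{cond:lg}
$X\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ invertible, and $Y=\theta^\top X+\alpha_M+\epsilon$, where the $\alpha_m$ are constants and $\epsilon$ is Gaussian with $\E[\epsilon\mid X,M]=0$. The mask is arbitrary.
\end{condition}

In this model, \citet{spsm} take the true specializations to be
\begin{equation}\label{eq:delta}
\Delta^m=\Sigma_{\obs,\obs}^{-1}\,\Sigma_{\obs,m}\,\theta_m .
\end{equation}
Their Theorem~1 claims that $(\theta,\Delta)$ is recovered whenever
\begin{equation}\label{eq:count}
\#\{m\in\cM_j:\Delta^m_j=0\}>\#\{m\in\cM_j:\Delta^m_j\ne0\}\qquad\text{for every }j .
\end{equation}
It takes from their Proposition~1 that $\theta_\obs+\Delta^m$ is the optimal slope in pattern $m$. That depends on the mask, as follows.

\begin{proposition}\label{prop:gauss}
Assume Condition~\ref{cond:lg}, define $\Delta$ by \eqref{eq:delta}, and let
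\[
U^m=\theta_m^\top(X_m-\mu_m)-(\Delta^m)^\top(X_\obs-\mu_\obs).
\]
Then $\theta_\obs+\Delta^m=\beta^m$ if and only if $\Cov(X_\obs,U^m\mid M=m)=0$. This holds when data are missing at random (MAR), that is, when $\Pr(M=m\mid X)$ is a function of $X_\obs$.
\end{proposition}

The MAR case is due to \citet{neumiss}. A proof is included in Appendix~\ref{app:gauss}.

\subsubsection{Consistency of the Estimator}
The next two conditions make sense for any parameters $(\theta,\Delta)$, with or without Condition~\ref{cond:lg}.

\begin{condition}[Optimality]\label{cond:opt}
$\theta_\obs+\Delta^m=\beta^m$ for every $m\in\cM$.
\end{condition}

\begin{condition}[Balance]\label{cond:bal}
For every $j$, the patterns in $\cM_j$ with $\Delta^m_j\le0$ carry more than half of the weight of $\cM_j$, and so do those with $\Delta^m_j\ge0$.
\end{condition}

\begin{theorem}\label{thm:main}
If $(\theta,\Delta)$ satisfies Conditions~\ref{cond:opt} and~\ref{cond:bal}, then \spsm{} recovers $(\theta,\Delta)$.
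\end{theorem}

\begin{proof}[Proof sketch]
The complete proof is in Appendix~\ref{app:main}. At a minimizer, the gradient of the loss is $O(1/n)$, so the fitted sums $\hat\beta^m=\hat\theta_\obs+\hat\Delta^m$ tend to $\beta^m$. Moreover,
\begin{equation}\label{eq:key}
|\hat\theta_j-\theta_j|\le\max_{m\in\cM_j}|\hat\beta^m_j-\beta^m_j| .
\end{equation}
Otherwise the fitted sums of a weighted majority would all lie on one side of $\hat\theta_j$, and moving $\hat\theta_j$ towards them would lower the penalty.
\end{proof}

Patterns with $\Delta^m_j=0$ count in both halves of Condition~\ref{cond:bal}. The original theorem, in its repaired form, is thus a special case.

\begin{corollary}\label{cor:source}
Assume Condition~\ref{cond:lg} and define $\Delta$ by \eqref{eq:delta}. Suppose that the $\theta_\obs+\Delta^m$ are the optimal slopes, as they are under MAR. If, in each $\cM_j$, the patterns with $\Delta^m_j=0$ outweigh the rest, then \spsm{} recovers $(\theta,\Delta)$. For uniform weights, and for printed weights with equally likely patterns, the last hypothesis is exactly \eqref{eq:count}.
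\end{corollary}

\subsubsection{When Does Recovery Fail?}
Neither hypothesis of Theorem~\ref{thm:main} can be weakened.

\begin{proposition}\label{prop:converse}
With printed or uniform weights, if \spsm{} recovers $(\theta,\Delta)$, then Conditions~\ref{cond:opt} and~\ref{cond:bal} hold.
\end{proposition}

The proof is in Appendix~\ref{app:converse}. It follows that Theorem~\ref{thm:main} contains every true instance of the printed statement, whatever the missingness mechanism and the pattern probabilities. False instances exist: both examples below satisfy Condition~\ref{cond:lg} and \eqref{eq:count}.

\begin{example}[A rare pattern outweighs two common ones]\label{ex:weights}
Let $X\in\R^3$ be centered Gaussian with unit variances, $\Sigma_{12}=\frac12$ and $\Sigma_{13}=\Sigma_{23}=0$. Let $Y=X_2+\epsilon$, so that $\theta=(0,1,0)$. Independently of $(X,\epsilon)$, let $M$ equal $000$, $001$, $010$ with probabilities $\frac37,\frac37,\frac17$. The data are MAR, and the only nonzero entry of \eqref{eq:delta} is $\Delta^{010}_1=\frac12$. Hence Condition~\ref{cond:opt} and \eqref{eq:count} hold.

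The printed weights are $\frac73\lambda,\frac73\lambda,7\lambda$. Consider instead the main model $(\frac12,1,0)$, with specialization $-\frac12$ for $X_1$ in the first two patterns and zero elsewhere. It has the same sums and satisfies Condition~\ref{cond:bal}. By Theorem~\ref{thm:main}, $\hat\theta_1\to\frac12\ne\theta_1$.
\end{example}

\begin{example}[The mask changes the slope]\label{ex:mask}
Let $X\sim\mathcal N(0,I_2)$ and $Y=X_2+\epsilon$. Let $M=01$ if $X_1X_2>0$, and $M=00$ otherwise. The patterns are equally likely and \eqref{eq:delta} gives $\Delta=0$. Given $M=01$, the variable $X_1$ is still standard normal, so
\[
\beta^{01}_1=\E[X_1X_2\mid X_1X_2>0]=\E|X_1X_2|=2/\pi .
\]
Since $\theta_1+\Delta^{01}_1=0$, Condition~\ref{cond:opt} fails, and so does recovery under either weighting.
\end{example}

\subsection{Relationship to the Original Proof}
The argument of \citet{spsm} has three stages. It sketches the convergence of the sums. It then passes to the problem of minimizing $\sum_m\|\Delta'^m\|_1$ with the sums fixed at their limits. Finally, it bounds the objective of that problem from below by splitting a double sum and applying the triangle inequality. The middle stage needs an argument of its own, since the limit of \eqref{eq:spsm} is constant in exactly the directions that determine $\theta$. It is also the stage at which the factors $1/n_m$ are lost.

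In our proof, the first stage is one gradient bound, the middle stage is absent, and the last is a check of signs. Inequality~\eqref{eq:key} holds for the finite-sample minimizer itself, so there is no limit to exchange with a minimization. The argument for \eqref{eq:key} keeps the sums fixed, so it also applies to the constrained problem. There the right-hand side is zero, which gives the uniqueness shown in the original proof.

\section{Related Work}\label{sec:related}
\emph{The data shared lasso} of \citet{gross} and \citet{ollier14,ollier17} uses the same decomposition for stratified regression, and is the closest earlier work. Ollier and Viallon note that its shared coefficient is a weighted, shrunken median of the fitted group coefficients. They prove support recovery through lasso theory under an irrepresentability condition, as well as oracle properties for adaptive variants. \citet{maity} point out that, in fixed dimension with equal group sizes, such an estimator targets a weighted median of the population coefficients. \citet{huang} take a weighted median of separate least-squares fits.

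\emph{Majority arguments for medians} are classical in robust statistics. They give consistency, for example, with invalid instruments~\citep{han,bowden}, and our Step~2 is an argument of this kind. Step~1 uses the usual optimality bound for the lasso, whose consistency under a vanishing penalty is treated by \citet{knight}. We claim neither device as new. The contribution here is their use as a complete proof for \spsm{}, together with the exact conditions for recovery.

\emph{Bayes predictors with Gaussian covariates} were derived by \citet{neumiss}, who obtain \eqref{eq:delta} under MAR and a different slope under Gaussian self-masking. Example~\ref{ex:mask} is an elementary case of this dependence on the mechanism. More recently, \citet{yu} bound the error of the sums $\hat\theta_\obs+\hat\Delta^m$ in a formulation that covers \spsm{}.

\section{Conclusion}
Consistency of \spsm{} follows from two perturbations of a minimizer. One controls the fitted sums, and the other transfers that control to the main model. Gaussianity serves only to express the optimal slopes in closed form. Under the printed penalty, rare patterns have the most influence on the main model. Uniform weights are the appropriate choice if the main model should follow a simple majority of patterns.

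\begin{thebibliography}{99}
\small
\bibitem[Bowden et~al.(2016)]{bowden}
J.~Bowden, G.~Davey~Smith, P.~C. Haycock, and S.~Burgess.
Consistent estimation in Mendelian randomization with some invalid instruments using a weighted median estimator.
\emph{Genetic Epidemiology}, 40(4):304--314, 2016.

\bibitem[Fletcher~Mercaldo and Blume(2020)]{fletcher}
S.~Fletcher~Mercaldo and J.~D. Blume.
Missing data and prediction: the pattern submodel.
\emph{Biostatistics}, 21(2):236--252, 2020.

\bibitem[Gross and Tibshirani(2016)]{gross}
S.~M. Gross and R.~Tibshirani.
Data shared lasso: a novel tool to discover uplift.
\emph{Computational Statistics \& Data Analysis}, 101:226--235, 2016.

\bibitem[Han(2008)]{han}
C.~Han.
Detecting invalid instruments using $L_1$-GMM.
\emph{Economics Letters}, 101(3):285--287, 2008.

\bibitem[Huang et~al.(2023)]{huang}
X.~Huang, K.~Xu, D.~Lee, H.~Hassani, H.~Bastani, and E.~Dobriban.
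Optimal multitask linear regression and contextual bandits under sparse heterogeneity.
arXiv:2306.06291, 2023.

\bibitem[Knight and Fu(2000)]{knight}
K.~Knight and W.~Fu.
Asymptotics for lasso-type estimators.
\emph{Annals of Statistics}, 28(5):1356--1378, 2000.

\bibitem[Le~Morvan et~al.(2020)]{neumiss}
M.~Le~Morvan, J.~Josse, T.~Moreau, E.~Scornet, and G.~Varoquaux.
NeuMiss networks: differentiable programming for supervised learning with missing values.
In \emph{Advances in Neural Information Processing Systems 33}, 2020. arXiv:2007.01627.

\bibitem[Maity et~al.(2019)]{maity}
S.~Maity, Y.~Sun, and M.~Banerjee.
Meta-analysis of heterogeneous data: integrative sparse regression in high-dimensions.
arXiv:1912.11928, 2019.

\bibitem[Ollier and Viallon(2014)]{ollier14}
E.~Ollier and V.~Viallon.
Joint estimation of $K$ related regression models with simple $L_1$-norm penalties.
arXiv:1411.1594, 2014.

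\bibitem[Ollier and Viallon(2017)]{ollier17}
E.~Ollier and V.~Viallon.
Regression modelling on stratified data with the lasso.
\emph{Biometrika}, 104(1):83--96, 2017. arXiv:1508.05476.

\bibitem[Stempfle et~al.(2023)]{spsm}
L.~Stempfle, A.~Panahi, and F.~Johansson.
Sharing pattern submodels for prediction with missing values.
In \emph{Proceedings of the 37th AAAI Conference on Artificial Intelligence}, pages 9882--9890, 2023. arXiv:2206.11161.

\bibitem[Yu et~al.(2026)]{yu}
J.~Yu, K.~Zhang, D.~Zhou, and G.~Zhu.
Pattern-calibrated multimodal prediction under blockwise missingness.
arXiv:2607.01821, 2026.
\end{thebibliography}

\appendix
\section{Technical appendix}

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}
\begin{proof}
On the event $M=m$,
\[
Y=\text{constant}+(\theta_\obs+\Delta^m)^\top X_\obs+U^m+\epsilon .
\]
By \eqref{eq:normal}, $\beta^m$ is the only slope whose residual is uncorrelated with $X_\obs$ given $M=m$. Since $\E[\epsilon\mid X,M]=0$, the equivalence follows.

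Unconditionally, $U^m$ is centered and jointly Gaussian with $X_\obs$, and
\[
\Cov(X_\obs,U^m)=\Sigma_{\obs,m}\theta_m-\Sigma_{\obs,\obs}\Delta^m=0 .
\]
So $U^m$ is independent of $X_\obs$. If $\Pr(M=m\mid X)=q(X_\obs)$, then
\[
\E[\ind_{M=m}Z^mU^m]=\E[q(X_\obs)Z^m]\,\E[U^m]=0,
\]
and the conditional covariance vanishes.
\end{proof}

\subsection{Consistency of SPSM}\label{app:main}
\begin{theorem*}[Theorem~\ref{thm:main} restated]
If $(\theta,\Delta)$ satisfies Conditions~\ref{cond:opt} and~\ref{cond:bal}, then \spsm{} recovers $(\theta,\Delta)$.
\end{theorem*}

\begin{proof}
Let $G^m$ and $g^m$ be the sample means of $\ind_{M=m}Z^m(Z^m)^\top$ and $\ind_{M=m}Z^mY$. By the strong law of large numbers and \eqref{eq:normal}, almost surely $G^m\to\Gamma^m$ and $g^m\to\Gamma^mb^m$. Fix a sample path on which this holds and $w_{m,n}\to w_m$. Take $n$ so large that every $G^m$ is positive definite, every $w_{m,n}$ is positive, and Condition~\ref{cond:bal} holds for the weights $w_{m,n}$.

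A minimizer exists because \eqref{eq:spsm} is continuous with bounded sublevel sets: the loss bounds the intercepts and the sums, the penalty bounds the specializations, and together they bound the main model. Take any minimizer, and put $\hat\beta^m=\hat\theta_\obs+\hat\Delta^m$ and $\hat b^m=(\hat c^m,\hat\beta^m)$.

\medskip\noindent\emph{Step 1: move one submodel.}
The gradient of the loss in $(c^m,\Delta'^m)$ is $2(G^m\hat b^m-g^m)$. Moving one of these coordinates by $h$ raises the penalty by at most $|h|\,w_{m,n}/n$. Minimality therefore gives
\[
2\,\|G^m\hat b^m-g^m\|_\infty\le w_{m,n}/n\longrightarrow0 .
\]
Since $\Gamma^m$ is invertible, $\hat b^m\to b^m$. In particular, $\hat\beta^m\to\beta^m$.

\medskip\noindent\emph{Step 2: move the main model.}
Fix $j$, let $e=\max_{m\in\cM_j}|\hat\beta^m_j-\beta^m_j|$, and suppose that $\hat\theta_j>\theta_j+e$. By Condition~\ref{cond:opt}, every $m\in\cM_j$ with $\Delta^m_j\le0$ has
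\[
\hat\Delta^m_j=\hat\beta^m_j-\hat\theta_j\le\theta_j+\Delta^m_j+e-\hat\theta_j<0 .
\]
Subtract a small $h>0$ from $\hat\theta_j$ and add it to $\hat\Delta^m_j$ for all $m\in\cM_j$. The loss is unchanged. For the patterns just considered, which carry more than half of the weight, $|\hat\Delta^m_j|$ falls by $h$. For the others it grows by at most $h$. So the penalty falls, contradicting minimality. The case $\hat\theta_j<\theta_j-e$ is symmetric.

Hence $|\hat\theta_j-\theta_j|\le e\to0$ for every $j$, and $\hat\Delta^m=\hat\beta^m-\hat\theta_\obs\to\Delta^m$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:converse}}\label{app:converse}
\begin{proof}
Step~1 above uses neither condition and gives $\hat\theta_\obs+\hat\Delta^m\to\beta^m$. Recovery therefore implies Condition~\ref{cond:opt}.

Suppose that Condition~\ref{cond:bal} fails at $j$. By symmetry, we may assume that $P=\{m\in\cM_j:\Delta^m_j>0\}$ carries at least half of the weight of $\cM_j$. Let $s_m$ be $1$ on $P$, $-1$ on $\cM_j\setminus P$ and $0$ elsewhere. Then
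\[
B_n=\sum_m s_mw_{m,n}\longrightarrow B=\sum_m s_mw_m\ge0\qquad\text{almost surely.}
\]
Put $h=\frac12\min_{m\in P}\Delta^m_j$. Let $\delta_n$ be the supremum, over all minimizers, of the $\ell_\infty$ distance from $(\hat\theta,\hat\Delta)$ to $(\theta,\Delta)$, with $\delta_n=\infty$ if there is no minimizer. Recovery implies that $\delta_n\to0$ in probability.

The events $B_n\ge0$ and $\delta_n<h/2$ are disjoint. Indeed, if both occur, take a minimizer, add $h$ to $\hat\theta_j$, and subtract $h$ from $\hat\Delta^m_j$ for all $m\in\cM_j$. Since $\hat\Delta^m_j>h$ on $P$, the change in the objective is at most $-hB_n/n\le0$. This produces two minimizers at distance $h$, which contradicts $\delta_n<h/2$. Consequently $\Pr(B_n\ge0)\to0$.

On the other hand, $\Pr(B_n\ge0)\to1$ if $B>0$, and also for uniform weights, where $B_n=B$. There remain the printed weights with $B=0$. Here $B_n=\lambda\sum_m s_m/(n_m/n)$. By the central limit theorem for the frequencies $n_m/n$ and the delta method,
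\[
\sqrt n\,B_n\ \xrightarrow{\ d\ }\ \mathcal N\!\big(0,\ \lambda^2\Var(s_M/p_M^2)\big).
\]
The variance is positive, because $P$ is nonempty and $B=0$, so that $s_m$ takes both signs. Thus $\Pr(B_n\ge0)\to\frac12$. Every case gives a contradiction, so Condition~\ref{cond:bal} holds.
\end{proof}

\end{document}
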